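# Formulations with Constant Integrality Gap for Minimum-Cost Spanning Tree Interdiction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of deleting a cheapest set of edges from an $n$-vertex graph so that the weight of a minimum spanning tree rises by at least $\Delta$. The critical spanning tree and critical edge set formulations of Wei, Walteros, and Mahdavi Pajouh can have exponentially many constraints. We show that their integrality gap can exceed $n/8$, even when they are combined with all cactus inequalities. We then give a formulation that does not depend on the costs, implies every critical spanning tree constraint, and has integrality gap at most 5 for every nonnegative cost vector. For integer weights, its size is polynomial in $n$ and $\Delta$. A variant with gap $5+\varepsilon$ has size quasi-polynomial in $n$ and logarithmic in $\Delta$. Finally, for arbitrary rational data, we give a polynomial-size disjunctive formulation that is selected using the costs and has gap at most 2 for those costs.

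**Keywords:** Network Interdiction, Minimum Spanning Tree, Extended Formulations, Integrality Gap, Sorting Networks.

## 1 Introduction and Motivation

We study a game in which an attacker pays to delete edges of a graph, after which a defender builds a minimum spanning tree (MST). The attacker seeks the cheapest attack that forces the weight of this tree up to a target $r$.

Integer programming methods for this game rely on the bounds given by linear relaxations. The existing formulations have been ranked against one another, but such a ranking does not say how far their bounds are from the optimum. We ask whether one small linear program can come within a constant factor of the optimum for all cost vectors at once.

### 1.1 Previous Work

The closest work is that of Wei et al. (2021). They prove that their critical spanning tree (CST) formulation is at least as strong as the dualized bi-level model, and they strengthen it with cactus inequalities. They also prove that their supervalid critical edge set (CES) formulation is at least as strong as CST and has no more constraints. Wei and Walteros (2024) extend the supervalid approach to other games, and Weninger and Fukasawa (2024) give a branch-and-bound method with dynamic programming bounds. We know of no constant-factor guarantee for any of these bounds. For the special case of minimum $k$-cut, a relaxation with gap 2 is known (Chekuri et al. 2006).

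As for approximation algorithms, maximizing the MST weight under a budget admits ratios 14 (Zenklusen 2015), 4 (Linhares and Swamy 2017), and $2+\varepsilon$ (Luo et al. 2026). Ostrovsky et al. (2025) obtain $O(\log n)$ for the minimum-cost version by deleting partial cuts. An approximation algorithm does not, by itself, provide a small relaxation that works for all costs.

We borrow several ideas. The tree of components, with each edge charged at both ends and one path of profit lost in rounding, is due to Linhares and Swamy (2017). Rounding against a residual demand follows Carr et al. (2000). Tracing a disagreement back through a monotone circuit (Karchmer and Wigderson 1990) was applied to extended formulations by Hrubeš (2012), Bazzi et al. (2016), and Fiorini et al. (2021). Our split into large and small weights follows Bazzi et al. Our consistency constraints are in the style of Sherali and Adams (1990), and Goemans (2015) used sorting networks to describe the permutahedron. Cost-dependent disjunctions for knapsack sets appear in Bienstock and McClosky (2012).

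### 1.2 Our Contributions

1. We show that CST, CES, and the cactus inequalities together can leave a gap larger than $n/8$ (Proposition 1).
2. Our main result is a cost-independent formulation whose relaxation lies inside that of CST and has gap at most 5 (Theorem 2). For integer weights, its size is polynomial in $n$ and the required increase $\Delta$. For large $\Delta$ we obtain gap $5+\varepsilon$ with quasi-polynomial size.
3. If the formulation may be selected using the costs, we obtain polynomial size and gap at most 2 for arbitrary rational data (Theorem 3).

Section 2 sets up the problem, Sections 3 and 4 present the two formulations, and Section 5 concludes. The proofs are collected in Appendix A.

## 2 Problem Definition

Let $G=(V,E)$ be a simple connected graph with $V=\{1,\dots,n\}$, $n\ge2$, weights $\mathbf w$, and costs $\mathbf c\ge\mathbf 0$. A strategy $S\subseteq E$ is *feasible* if every spanning tree of $(V,E\setminus S)$ weighs at least $r$. In particular, edge cuts are feasible. We write $\mathrm{OPT}(\mathbf c)$ for the least cost of a feasible strategy and $\mathcal P$ for the convex hull of the incidence vectors of feasible strategies.

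After scaling, $\mathbf w$ and $r$ are integral. We assume that $\Delta:=r-\mathrm{MST}(G)\ge1$.

A *formulation* is a linear system in $\mathbf x\in[0,1]^E$ and continuous auxiliary variables whose binary $\mathbf x$-vectors are exactly the feasible strategies. Its *size* is its number of variables and constraints, and its *relaxation* $\mathcal R$ is its projection onto $\mathbf x$. It has *gap at most $\gamma$* for $\mathbf c$ if $\mathrm{OPT}(\mathbf c)\le\gamma\,\mathbf c^\top\mathbf x$ for all $\mathbf x\in\mathcal R$.

### 2.1 Levels and Gains

Let $\tau_1<\dots<\tau_p$ be the distinct weights, and put $\tau_{p+1}=\tau_p+\Delta$. For each *level* $i\le p$, let $\alpha_i=\tau_{i+1}-\tau_i$ and $E_i=\{e:w_e\le\tau_i\}$. Define $i(e)$ by $\tau_{i(e)}=w_e$. We write $\kappa(F)$ for the number of components of $(V,F)$ and $\delta(Y)$ for the set of edges with exactly one end in $Y$. The *gain* of $S$ is

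$$g(S)=\sum_{i=1}^p\alpha_i\big(\kappa(E_i\setminus S)-\kappa(E_i)\big).\tag{1}$$

If deleting $S$ leaves the graph connected, Kruskal's algorithm shows that $g(S)$ is the increase in MST weight. Otherwise $g(S)\ge\alpha_p=\Delta$. Hence $S$ is feasible exactly when $g(S)\ge\Delta$. The function $g$ is nondecreasing, and it is supermodular because graphic rank is submodular (cf. Zenklusen 2015).

### 2.2 Strength of the Existing Relaxations

A spanning tree is *critical* if it weighs less than $r$. A forest is a *critical edge set* if every spanning tree containing it is critical. The relaxation $\mathcal P_{cst}\subseteq[0,1]^E$ requires $x(T)\ge1$ for all critical trees $T$, and CES requires the same for all critical edge sets. The cactus inequalities are valid inequalities with coefficients in $\{0,1,2\}$ and right-hand side 2.

**Proposition 1** *For every even $n\ge4$, there is an instance with unit costs, weights in $\{0,1\}$, and optimum $n/2$ with the following property. Some $\mathbf x\in[0,1]^E$ of cost less than 4 satisfies all CST and CES constraints and all valid inequalities $\mathbf a^\top\mathbf x\ge2$ with $\mathbf a\in\mathbb Z^E_{\ge0}$.*

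## 3 Sorting Network Formulation

We express the gain as a weighted count and pass this count through a sorting network. The formulation records conditional information only along single paths of the network.

### 3.1 The Base Polytope

**Definition 1 (Cell)** *A* cell *is a pair $s=(i,v)$ such that $v$ is not the smallest vertex of its component in $(V,E_i)$. Its weight is $\alpha_s=\alpha_i$. A strategy $S$* activates *$s$ if $v$ is the smallest vertex of its component in $(V,E_i\setminus S)$.*

By (1), $g(S)$ is the total weight of the cells activated by $S$.

For each cell $s=(i,v)$, introduce variables $\pi^s_u$ for $u\in V$ and $d^s_{ab}$ for both orientations of each edge $e=\{a,b\}\in E_i$. Let $\mathcal Q_0$ be the polytope of vectors $\mathbf q=(\mathbf x,\boldsymbol\pi,\mathbf d)$ with entries in $[0,1]$ that satisfy, for all these indices,

$$\pi^s_u=0\qquad\text{if }u<v,\tag{2}$$
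$$d^s_{ab}\ge\pi^s_b-\pi^s_a,\tag{3}$$
$$d^s_{ab}+d^s_{ba}\le x_e,\tag{4}$$
$$\sum_{s\text{ of level }i}d^s_{ab}\le x_e.\tag{5}$$

Each strategy $S$ gives a point $\mathbf q(S)\in\mathcal Q_0$, in which $\mathbf x$ is the incidence vector of $S$. If $S$ activates $s$, then $\pi^s$ indicates the component of $v$ in $(V,E_i\setminus S)$, and otherwise $\pi^s=0$. Finally, $d^s_{ab}=\max\{0,\pi^s_b-\pi^s_a\}$.

We will use the cones
$$\mathcal K=\{(y,y\mathbf q):y\ge0,\ \mathbf q\in\mathcal Q_0\},\qquad \mathcal K_s=\{(y,\mathbf x,\boldsymbol\pi,\mathbf d)\in\mathcal K:\pi^s_v=y\}.$$

### 3.2 Lifting Along a Comparator Network

**Definition 2 (Comparator Network)** *A* comparator network *$\mathcal N$ is an acyclic digraph whose arcs are called wires. It has three kinds of nodes:*

- *An* input *is labeled by a cell and has one outgoing wire. Labels may repeat.*
- *A* comparator *has two incoming wires, and two outgoing wires that carry their maximum and minimum.*
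- *An* output *has one incoming wire and may be* marked.

*Under a strategy $S$, an input carries 1 if $S$ activates its cell and 0 otherwise. The network* accepts *$S$ if all marked outputs receive 1.*

Let $P$ be a directed path of $\mathcal N$, possibly a single node or empty. A *state* of $P$ is a 0/1 assignment $\sigma$ to all wires incident with nodes of $P$. It must obey the comparators on $P$ and give 1 to any marked output on $P$. We introduce a vector $\mathbf z^{P,\sigma}$ for every path and state, and impose

$$\mathbf z^{\emptyset}=(1,\mathbf q),\qquad\mathbf z^{P,\sigma}\in\mathcal K,\tag{6}$$
$$\mathbf z^{P',\sigma'}=\sum_{\sigma\text{ extends }\sigma'}\mathbf z^{P,\sigma}\quad\text{if $P'$ is $P$ without its first or its last node},\tag{7}$$
$$\mathbf z^{P,\sigma}\in\mathcal K_s\quad\text{if $P$ starts at an input labeled $s$ whose wire is 1 in $\sigma$}.\tag{8}$$

Let $\mathcal Q(\mathcal N)$ be the projection of this system onto $\mathbf q$. It contains $\mathbf q(S)$ for every accepted $S$: on each path, assign $(1,\mathbf q(S))$ to the state produced by $S$ and zero to the others.

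If paths have at most $t$ nodes, the system has size $|\mathcal N|\,2^{O(t)}n^{O(1)}$. Its useful property is the following.

**Proposition 2** *Let $\mu_s$ be the number of inputs labeled $s$. Suppose that exactly $D'\ge1$ marked outputs receive 0 under a strategy $A$. Then for every $\mathbf q\in\mathcal Q(\mathcal N)$ there are vectors $\mathbf z^s\in\mathcal K_s$, indexed by the cells not activated by $A$, such that*
$$\sum_s\mathbf z^s=(1,\mathbf q),\qquad\mathbf z^s\le\frac{\mu_s}{D'}(1,\mathbf q)\ \text{ coordinatewise}.$$

### 3.3 Strength of the Linear Relaxation

The equation in Proposition 2 is enough to imply the CST constraints. The upper bounds, which limit the share of each cell, lead to a constant gap.

**Definition 3 (Spread Point)** *Let $\lambda\ge1$. A point $\mathbf q\in\mathcal Q_0$ is* $\lambda$-spread *if, for every infeasible $A$, there are vectors $\mathbf z^s\in\mathcal K_s$, indexed by the cells not activated by $A$, such that*
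$$\sum_s\mathbf z^s=(1,\mathbf q),\qquad\mathbf z^s\le\frac{\lambda\alpha_s}{\Delta-g(A)}(1,\mathbf q).$$

**Theorem 1** *If $(\mathbf x,\boldsymbol\pi,\mathbf d)$ is $\lambda$-spread, then $\mathbf x\in\mathcal P_{cst}$ and $\mathrm{OPT}(\mathbf c)\le(1+4\lambda)\,\mathbf c^\top\mathbf x$ for every $\mathbf c\ge\mathbf 0$.*

Choosing suitable networks gives our main result.

**Theorem 2** *Let $\mathbf w$ and $r$ be integral. Each of the following formulations depends only on $(G,\mathbf w,r)$ and has a relaxation $\mathcal R$ with $\mathcal P\subseteq\mathcal R\subseteq\mathcal P_{cst}$.*

1. *There is a formulation of size $(n\Delta)^{O(1)}$ with gap at most 5 for every $\mathbf c\ge\mathbf 0$. It can be built in time polynomial in $\Delta$ and the input length.*
2. *For each $\varepsilon\in(0,1]$, there is a formulation of size $n^{O(\log n)}\varepsilon^{-O(1)}(1+\log\Delta)$ with gap at most $5+\varepsilon$ for every $\mathbf c\ge\mathbf 0$.*

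If the weights lie in $\{0,\dots,W\}$, then either $\Delta\le(n-1)W$ or the problem is minimum cut. Part 1 therefore has polynomial size for polynomially bounded weights. This includes minimum $k$-cut.

Wei et al. (2021) show that $\mathcal P_{cst}$ has no polynomial-time constructible extended formulation unless P = NP. There is no conflict with Theorem 2, which only describes a subset of $\mathcal P_{cst}$.

**Remark 1** Every feasible strategy that is not an edge cut satisfies the CES constraints (Wei et al. 2021). One may therefore add these constraints and take the smaller of the resulting LP value and the minimum cut cost. This lower bound is at least the CES bound and retains the guarantee of Theorem 2.

## 4 Breach Formulation

We now allow the costs to guide the choice of a disjunction. The linear system of this section is also used to prove Theorem 1.

**Definition 4 (Breach)** *A* breach *is a pair $(e,j)$ with $e\in E_j$. Its* length *is $\tau_{j+1}-w_e$. A strategy $S$* opens *it if the ends of $e$ lie in different components of $(V,E_j\setminus S)$. A list of distinct breaches is* complete *if every feasible strategy opens one of them.*

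Fix a set $L$ of breaches and a finite set of labels $h$, each with a height $j(h)\le p$. For each level $i$, fix a set $R_i$ containing exactly one vertex of each component of $(V,E_i)$.

The *cluster system* has variables $x_e,\xi^h_a,k^h_{e,i}\in[0,1]$ and $\eta^h_i$, where $a\in V$, $i\le j(h)$, and $k^h_{e,i}$ is defined for $e\in E_i$. Its constraints, imposed whenever the variables exist, are

$$k^h_{e,i}\le\xi^h_a,\qquad k^h_{e,i}\le k^h_{e,i+1}\qquad(a\in e),\tag{9}$$
$$k^h_{e,i}=\xi^h_a\qquad(a\in e,\ (e,i)\in L),\tag{10}$$
$$\sum_{e\in F}k^h_{e,i}\le\eta^h_i\qquad(F\subseteq E_i\text{ a forest}),\tag{11}$$
$$\sum_{h:\,j(h)\ge i(e)}\big(\xi^h_a-k^h_{e,i(e)}\big)\le x_e\qquad(a\in e).\tag{12}$$

The *value* of a solution is
$$\Gamma=\sum_h\sum_{i\le j(h)}\alpha_i\big(\xi^h(V\setminus R_i)-\eta^h_i\big).$$
Informally, $\xi^h$ selects a vertex set, $k^h$ records which edges have connected ends inside it, and $\Gamma$ counts new components.

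Consider an entry $b=(\{u,v\},j)$ of a list. Its *piece* is the cluster system with the following choices. The set $L$ consists of the earlier entries, and $u\in R_i$ for all $i$. The labels are $0,\dots,p$, with $j(0)=j$ and $j(h)=h$ for $h\ge1$. In addition, we require

$$\Gamma\ge\Delta,\qquad\xi^0_u=1,\qquad\xi^0_v=0.\tag{13}$$

Let $\mathcal R_{br}$ be the convex hull of the union of the $\mathbf x$-projections of the pieces.

**Theorem 3** *The following statements hold for arbitrary rational $\mathbf w$ and $r$.*

1. *For every complete list, $\mathcal R_{br}$ is the relaxation of a formulation of size $n^{O(1)}$.*
2. *Given rational costs $\mathbf c>\mathbf 0$, one can compute in polynomial time a complete list for which this formulation has gap at most 2 for $\mathbf c$.*

**Remark 2** Minimum $k$-cut is a special case of our problem. Give its edges weight 0, join a new vertex to all others by prohibitively costly edges of weight 1, and set $r=k$. Under the Small Set Expansion Hypothesis, the minimum $k$-cut value is NP-hard to approximate within any constant below 2 (Manurangsi 2017). Under that hypothesis and P ≠ NP, the constant in Theorem 3 is best possible.

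## 5 Concluding Remarks

The relaxations of Wei et al. (2021) can be exponentially large and still miss the optimum by a linear factor. For polynomially bounded integer weights, a single polynomial-size relaxation is within a factor of 5 for all costs.

Our results are theoretical, and we report no experiments. In particular, the exponent inherited from the sorting network is large. We have not determined the best constant between 2 and 5 for cost-independent formulations, and for unrestricted weights our cost-independent size bound is only quasi-polynomial.

## A Mathematical Proofs

**Proof of Proposition 1.** In the complete graph, give weight 0 to the edges of a Hamiltonian path and weight 1 to all other edges. Set $r=n/2$. The weight-1 edges form a connected spanning subgraph. An edge cut has at least $n-1$ edges, and any other strategy is feasible exactly when it contains at least $n/2$ path edges. Hence the optimum is $n/2$.

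Put $x_e=4/n$ on the path and $x_e=0$ elsewhere. The cost is less than 4. Every critical tree $T$ has at least $n/2$ path edges, so $x(T)\ge2$. A critical edge set extends to a spanning tree by adding only weight-1 edges, so it also has at least $n/2$ path edges.

Finally, the support of a valid inequality $\mathbf a^\top\mathbf x\ge2$ contains a critical tree $T$. Otherwise its complement would be a feasible strategy that violates the inequality. Thus $\mathbf a^\top\mathbf x\ge x(T)\ge2$. □

**Proof of Proposition 2.** Call a wire *good* in a state if it carries 1 in that state and 0 under $A$. At a comparator, the number of good outgoing wires is the number of incoming ones in the state minus the number under $A$, or zero if this difference is negative. It is therefore at most the number of good incoming wires.

For each comparator and each of its local states, fix an injection from its good outgoing wires to its good incoming wires. Call $(P,\sigma)$ a *trace* if the wires along $P$ are good and, at every interior node, the injection maps the outgoing wire of $P$ to its incoming wire. A trace is *full* if it runs from an input to an output.

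Fix a marked output $o$ that receives 0 under $A$. The one-node path $o$ has a single state, whose vector is $(1,\mathbf q)$ and whose wire is good. A trace that ends at $o$ and is not full determines a unique wire along which it extends backward. This is the wire of $o$ or the wire given by the injection. Every extension of the state to the longer path is again a trace, and (7) splits the vector among these extensions. Repeating this produces each full trace ending at $o$ exactly once. The vectors of these traces therefore sum to $(1,\mathbf q)$.

Now fix an input. The vectors of its two states sum to $(1,\mathbf q)$. By injectivity, a trace starting there extends forward along at most one wire. Split its vector by (7) if such a wire exists, and otherwise discard it unless it is full. All coordinates are nonnegative, so the vectors of the full traces from this input sum to at most $(1,\mathbf q)$.

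Let $\mathbf z^s$ be $1/D'$ times the sum of the vectors of the full traces from inputs labeled $s$ to the $D'$ specified outputs. Their first wires are good. Hence only cells not activated by $A$ occur, and $\mathbf z^s\in\mathcal K_s$ by (8). The two preceding paragraphs give the required equation and bound. □

The next definition and three lemmas are used for Theorems 1 and 3. They rely only on formula (1) and on calling $S$ feasible when $g(S)\ge\Delta$. They therefore also apply to a spanning subgraph of $G$ with the same levels and any positive target.

**Definition 5 (Cluster)** *For $A\subseteq E$, an* $A$-cluster *is a sequence $\mathcal X_1,\dots,\mathcal X_j$ of partitions of one set $X\subseteq V$, each refining the next, such that every part of $\mathcal X_i$ lies in a component of $(V,E_i\setminus A)$.*

The *nodes* $(Y,i)$, with $Y\in\mathcal X_i$, form a rooted forest under inclusion between consecutive levels. An *ideal* is a set of nodes closed under taking descendants. A *subtree* is a node together with all its descendants.

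Node $(Y,i)$ *owns* the edges of $\delta(Y)\setminus A$ of weight exactly $\tau_i$. For an ideal $U$, let $S(U)$ be the set of edges owned by its nodes. Let $\beta(U)$ be their cost, counted once per owner in $U$. Put
$$\nu(U)=\sum_i\alpha_i\big(|U_i|-m_i(U)\big),$$
where $U_i$ is the family of level-$i$ sets in $U$, and $m_i(U)$ counts the components of $(V,E_i\setminus A)$ contained in their union. For a whole cluster, $\beta$ and $\nu$ refer to the set of all its nodes. We have

$$c(S(U))\le\beta(U),\qquad g(A\cup S(U))-g(A)\ge\nu(U).\tag{14}$$

The first inequality is immediate. For the second, every edge of $E_i\setminus A$ leaving a set $Y\in U_i$ is owned by $(Y,i)$ or a descendant. So a component containing $t$ sets of $U_i$ breaks into at least $t$ components, and into at least $t+1$ if these sets do not cover it.

Given $\rho,\ell>0$, define
$$\Phi(S)=c(S)+\rho\big(\Delta+\ell-g(S)\big).$$
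An *improvement* of an infeasible set $A$ is a set $A^+\supseteq A$ that is either feasible with $c(A^+)<\Phi(A)$, or infeasible with $\Phi(A^+)<\Phi(A)$.

**Lemma 1** *Let $A$ be infeasible, and take an $A$-cluster with $\beta<\rho\nu$. Suppose that $\tau_{i+1}-w_e\le\ell$ for every node $(Y,i)$ and every $e\in\delta(Y)\cap(E_i\setminus A)$. Then an improvement of $A$ can be found in polynomial time.*

*Proof.* Each $m_i$ is superadditive on disjoint ideals, and hence so is $\beta-\rho\nu$. Some subtree therefore has $\beta<\rho\nu$. Choose such a subtree $U$ whose root $(Y,j)$ has the lowest level. If $A\cup S(U)$ is infeasible, it is an improvement by (14).

Otherwise, list the nodes of $U$ in postorder. Let $W^+$ be the shortest prefix for which $A\cup S(W^+)$ is feasible, and let $W$ be this prefix without its last node. By (14), $\nu(W)<\Delta-g(A)$.

The set $U$ is the disjoint union of $W$, the path from that last node to the root, and subtrees $U^1,\dots,U^t$ rooted below level $j$. By the choice of $U$, each of these subtrees has $\beta\ge\rho\nu$.

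Consider a path node at level $i$ and the component $C$ of $(V,E_i\setminus A)$ containing it. Neither $W$ nor any $U^h$ covers $C$. If $C\subseteq Y$, then $C$ cancels the contribution of this node to $\nu(U)$. If not, $C$ contains an edge $e\in\delta(Y)\cap(E_i\setminus A)$, so $\tau_{j+1}-\tau_i\le\tau_{j+1}-w_e\le\ell$. The levels of the second kind thus have total $\alpha$-weight at most $\ell$. Therefore
$$\nu(U)\le\nu(W)+\sum_h\nu(U^h)+\ell.$$

Also $\beta(U)\ge\beta(W^+)+\sum_h\beta(U^h)$. Together with $\beta(U)<\rho\nu(U)$, these inequalities give
$$\beta(W^+)<\rho(\nu(W)+\ell)<\rho(\Delta+\ell-g(A)).$$
Hence $A\cup S(W^+)$ is an improvement. □

For a solution of (9)–(12) and a set $A\subseteq E$, put $A_\theta=\{e\in A:x_e>\theta\}$. If the solution is taken from the piece of a breach whose edge is outside $A$, let $\ell_A$ be the length of that breach. Otherwise let $\ell_A=0$.

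**Lemma 2** *There are $A$-clusters $Z^{h,\theta}$, for labels $h$ and $\theta\in[0,1)$, such that*
$$\sum_h\int_0^1\beta(Z^{h,\theta})\,d\theta\le2\sum_{e\notin A}c_ex_e,$$
$$\sum_h\int_0^1\nu(Z^{h,\theta})\,d\theta\ge\Gamma+\ell_A-\int_0^1g(A_\theta)\,d\theta.$$
*If $(e,i)\in L$ and $e\notin A$, then $e$ leaves no level-$i$ part of these clusters. The distinct clusters can be listed in polynomial time.*

*Proof.* For given $h$ and $\theta$, let $X=\{a:\xi^h_a>\theta\}$ and $K_i=\{e\in E_i:k^h_{e,i}>\theta\}$ for $i\le j(h)$. Let $\mathcal X_i$ consist of the nonempty intersections of components of $(X,K_i)$ with components of $(V,E_i\setminus A)$. By (9), this defines an $A$-cluster. It changes only when $\theta$ passes the value of a variable. The assertion about $L$ follows from (10).

An edge $e\notin A$ is owned through its end $a$ only if $a\in X$ and $e\notin K_{i(e)}$. Integrating and applying (12) at both ends proves the first inequality.

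For the second, fix a level $i$. In $(V,E_i)$, contract the components of $(V,E_i\setminus A)$. Let $F\subseteq A$ be a maximal forest of the contracted graph with least $\mathbf x$-weight. By Kruskal's algorithm,
$$x(F)=\int_0^1\big(\kappa(E_i\setminus A_\theta)-\kappa(E_i)\big)\,d\theta.\tag{15}$$

Orient $F$ away from the contracted components that meet $R_i$, and let $a(f)\in V$ be the head of $f$. Each component of $(V,E_i\setminus A)$ then contains exactly one *marker*, which is either a vertex of $R_i$ or a head. Consequently,
$$m_i(Z^{h,\theta})\le|X\cap R_i|+|\{f\in F:a(f)\in X\}|-\chi^h_i.$$
Here $\chi^h_i=1$ if the solution is taken from a piece, $h=0$, and the edge $\{u,v\}$ of its breach lies in $E_i\setminus A$. Otherwise $\chi^h_i=0$. The correction is valid because in that case $u$ is a marker in $X$ whose component contains $v\notin X$.

A component of $(X,K_i)$ containing $t$ edges of $F$ meets at least $t+1$ contracted components. Hence
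$$|\mathcal X_i|\ge|X|-\operatorname{rank}(K_i)+|F\cap K_i|.$$
The integral of $\operatorname{rank}(K_i)$ over $\theta$ is the maximum $k^h_{\cdot,i}$-weight of a forest, which is at most $\eta^h_i$ by (11). Therefore
$$\int_0^1\big(|\mathcal X_i|-m_i\big)\,d\theta\ge\xi^h(V\setminus R_i)-\eta^h_i+\chi^h_i-\sum_{f\in F}\big(\xi^h_{a(f)}-k^h_{f,i}\big).$$

Sum over the labels with $j(h)\ge i$. By (9) and (12), the subtracted sums total at most $x(F)$. Now multiply by $\alpha_i$, sum over $i$, and apply (15). The terms $\alpha_i\chi^h_i$ add up to $\ell_A$, which gives the second inequality. □

**Lemma 3** *Take a solution of (9)–(12) and an infeasible set $A$. Suppose that:*

1. *$\Phi(A')\ge\Phi(A)$ for all $A'\subseteq A$;*
2. *$L$ contains every breach longer than $\ell$ whose edge is outside $A$;*
3. *$\Gamma+\ell_A\ge\Delta+\ell$.*

*If $2\mathbf c^\top\mathbf x<\Phi(A)$, then an improvement of $A$ can be found in polynomial time.*

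*Proof.* Apply condition 1 to $A_\theta$ and integrate. This gives
$$\rho\int_0^1g(A_\theta)\,d\theta\le\sum_{e\in A}c_ex_e+\rho g(A)-c(A).$$
By Lemma 2 and condition 3,
$$\sum_h\int_0^1(\beta-\rho\nu)(Z^{h,\theta})\,d\theta\le2\mathbf c^\top\mathbf x-\Phi(A)<0.$$
So one of the listed clusters has $\beta<\rho\nu$. By condition 2 and Lemma 2, it satisfies the hypothesis of Lemma 1. □

**Proof of Theorem 1.** Take any infeasible $A$, put $D=\Delta-g(A)$, and let $\mathbf z^s$ be as in Definition 3. The first coordinates $y^s$ of these vectors sum to 1.

Choose a cell $s=(I,v)$ with probability $y^s$, and then choose $\theta$ uniformly in $[0,y^s)$. Let $Y$ be the set of vertices $u$ for which the coordinate $\pi^s_u$ of $\mathbf z^s$ exceeds $\theta$. Since $\mathbf z^s\in\mathcal K_s$, we have $v\in Y$. Since $A$ does not activate $s$, (2) shows that $Y$ misses the smallest vertex of the component of $v$ in $(V,E_I\setminus A)$.

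Let $s$ be a cell of level $i$ and let $e=\{a,b\}\in E_i$. By (3), the probability of choosing $s$ with $b\in Y$ and $a\notin Y$ is at most the coordinate $d^s_{ab}$ of $\mathbf z^s$. Constraint (4) and $\sum_s\mathbf z^s=(1,\mathbf q)$ then give
$$\Pr[e\in\delta(Y)\cap E_I]\le x_e.\tag{16}$$
The upper bounds on $\mathbf z^s$ and constraint (5) give
$$\Pr[I=i,\ b\in Y,\ a\notin Y]\le\lambda\alpha_ix_e/D.\tag{17}$$

For a critical tree $T$, take $A=E\setminus T$. Then $\delta(Y)\cap E_I$ always meets $T$, so (16) gives $x(T)\ge1$. Hence $\mathbf x\in\mathcal P_{cst}$.

For the gap, put $\gamma=1+4\lambda$ and $A=\{e:x_e\ge2/\gamma\}$. Then $c(A)\le\gamma\sum_{e\in A}c_ex_e$, so we may assume that $A$ is infeasible. Let $B$ be the least additional cost needed to make $A$ feasible, and let $\zeta=\sum_{e\notin A}c_ex_e$. It suffices to prove $B\le\gamma\zeta$. Suppose instead that $B>\gamma\zeta$.

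Call an edge $e\in E_i\setminus A$ *old at level $i$* if $\tau_{i+1}-w_e\ge D$. Call $(I,Y)$ *long* if $\delta(Y)$ contains an edge $e$ that is old at level $I$. In that case, deleting $\delta(Y)\cap(E_I\setminus A)$ adds a component at every level from $i(e)$ to $I$. This gains at least $D$ and therefore costs at least $B$. By (16), $B\Pr[\text{long}]\le\zeta$, so $\Pr[\text{long}]<1/\gamma$.

At level $i$, assign the value 0 to old edges and $x_e$ to the other edges of $E_i\setminus A$. Let $f_i$ be the least total value of a maximal forest of $(V,E_i\setminus A)$. Orient such a forest away from the smallest vertex of each component. Whenever $I=i$, some arc of this forest enters $Y$. If the pair is not long, that arc is not old. By (17),
$$1-\frac1\gamma\le\frac\lambda D\sum_i\alpha_if_i,\qquad\text{that is,}\qquad\frac\gamma2\sum_i\alpha_if_i\ge2D.$$

Now work in the graph $(V,E\setminus A)$, with gain $g'(S)=g(A\cup S)-g(A)$ and target $D$. Put $\bar{\mathbf x}=(\gamma/2)\mathbf x$, which is at most 1 on its edges. Let $L$ be the set of breaches of length at least $D$.

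Use a single label of height $p$, with $\xi\equiv1$. Set $k_{e,i}=1$ if $e$ is old at level $i$, and $k_{e,i}=1-\bar x_e$ otherwise. Take each $\eta_i$ as small as (11) allows. This solves (9)–(12) with value $\Gamma=(\gamma/2)\sum_i\alpha_if_i\ge2D$.

Set $\ell=D$. Let $A^*$ maximize
$$\frac{B-c(S)}{2D-g'(S)}$$
over the sets $S$ with $g'(S)<D$, and let $\rho$ be the maximum. The empty set shows that $\rho>0$. Then $\Phi(A^*)=B$, and $\Phi(S)\ge B$ for every infeasible $S$. Every feasible set costs at least $B$, so $A^*$ has no improvement.

On the other hand, the three conditions of Lemma 3 hold for $A^*$, and $2\mathbf c^\top\bar{\mathbf x}=\gamma\zeta<B$. Lemma 3 therefore yields an improvement, a contradiction. □

**Proof of Theorem 2.** We use three published results:

- Sorting networks on $N$ inputs with depth $O(\log N)$ can be built in polynomial time (Ajtai et al. 1983).
- Every nonconstant threshold function of $N$ bits with positive weights has an AND/OR circuit of fan-in two and depth $O(\log^2N)$ (Beimel and Weinreb 2006).
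- The convex hull of a union of polytopes has an extended formulation of size linear in the total size of their extended formulations (Balas 1998).

In each part, we construct a polytope that contains $\mathbf q(S)$ for every feasible $S$ and consists of $\lambda$-spread points. Theorem 1 then gives the inclusions and the gap. The system is a formulation because the binary points of $\mathcal P_{cst}$ are feasible.

*Part 1.* Take a sorting network with $\min\{\alpha_s,\Delta\}$ inputs labeled $s$, for each cell $s$. Mark the $\Delta$ outputs that carry the largest values. This network accepts exactly the feasible strategies.

An infeasible $A$ activates no cell of weight at least $\Delta$, so exactly $\Delta-g(A)$ marked outputs receive 0. By Proposition 2, every point of $\mathcal Q(\mathcal N)$ is 1-spread. There are at most $n^3\Delta$ inputs, so (6)–(8) has size $(n\Delta)^{O(1)}$.

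*Part 2.* Let $N\le n^3$ be the number of cells, and put $M=\lceil(N+1)(1+4/\varepsilon)\rceil$. For each power of two $U$ with $1\le U\le\Delta$, put $\omega=U/M$. Call a cell *small* if $\alpha_s<2U$, and *large* otherwise.

Let $g_1(S)$ be the sum of $\lfloor\alpha_s/\omega\rfloor$ over the small cells activated by $S$. Let $g_2(S)$ be the weight of the large cells activated by $S$. Then
$$\omega g_1(S)+g_2(S)\le g(S)\le\omega(g_1(S)+N)+g_2(S).$$
For each integer $t\in[1,2M(N+1)]$, every feasible $S$ therefore satisfies
$$g_1(S)\ge t\qquad\text{or}\qquad g_2(S)>\Delta-\omega(t+N).$$

Test the first condition by a sorting network $\mathcal N_1$ with $\lfloor\alpha_s/\omega\rfloor$ inputs for each small cell and $t$ marked outputs. For the second, unfold a Beimel–Weinreb circuit into a formula. Replace each gate by a comparator whose spare wire goes to an unmarked output, and mark the final output. This gives a network $\mathcal N_2$.

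If a threshold function is identically 0, use the empty polytope for it. If the second is identically 1, skip the pair $(U,t)$. Our polytope is the intersection of $\operatorname{conv}(\mathcal Q(\mathcal N_1)\cup\mathcal Q(\mathcal N_2))$ over the remaining pairs. It has the stated size and contains every feasible $\mathbf q(S)$.

Let $A$ be infeasible and $D=\Delta-g(A)$. Choose $U$ with $U\le D<2U$, and put
$$D'=\lfloor D/\omega\rfloor-N,\qquad t=g_1(A)+D'.$$
Since $D/\omega\ge M$, we have $D'\ge D/(\lambda\omega)$ for $\lambda=1+\varepsilon/4$. The integer $t$ lies in the required range. Moreover,
$$\Delta-\omega(t+N)\ge g(A)-\omega g_1(A)\ge g_2(A),$$
so $A$ fails the second condition, and this pair was not skipped.

On $\mathcal Q(\mathcal N_1)$, Proposition 2 gives the bound of Definition 3, because $\mu_s/D'\le\lambda\alpha_s/D$. On $\mathcal Q(\mathcal N_2)$, it gives a decomposition that uses only large cells. For these cells, $\mathbf z^s\le(1,\mathbf q)\le(\alpha_s/D)(1,\mathbf q)$. For fixed $A$, the existence of such a decomposition is preserved by convex combinations. Hence every point of the intersection is $\lambda$-spread, and $1+4\lambda=5+\varepsilon$. □

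**Proof of Theorem 3.** *Part 1.* The spanning tree polytope has a polynomial-size extended formulation (Martin 1991). Since $k\ge0$, (11) bounds the weight of a maximum spanning tree when the edges outside $E_i$ are given weight 0. By LP duality, it can be replaced by polynomially many variables and constraints. There are at most $p|E|$ pieces, so the construction of Balas (1998) has size $n^{O(1)}$.

Let $S$ be feasible, and let $(\{u,v\},j)$ be the first listed breach that it opens. Let $C_i$ be the component of $u$ in $(V,E_i\setminus S)$, and put $C_{p+1}=V$. Partition $V$ into $X^0=C_j$ and $X^h=C_{h+1}\setminus C_h$ for $j\le h\le p$. The other sets $X^h$ are empty.

Let $\xi^h$ indicate $X^h$. Set $k^h_{e,i}=1$ if the ends of $e$ lie in $X^h$ and are connected in $(V,E_i\setminus S)$, and $k^h_{e,i}=0$ otherwise. Let $\eta^h_i$ be the rank of the edges with $k^h_{e,i}=1$.

Each $X^h$ is a union of components of $(V,E_{j(h)}\setminus S)$, and $S$ opens no earlier breach. So (9)–(11) hold. The left side of (12) is at most 1, and it vanishes for $e\notin S$.

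At a level $i\le j$, the labels of height at least $i$ cover $V$. At a level $i>j$, they cover $V\setminus C_i$, which omits one component and one vertex of $R_i$. In both cases, the level contributes $\alpha_i(\kappa(E_i\setminus S)-\kappa(E_i))$ to $\Gamma$. Hence $\Gamma=g(S)$, (13) holds, and $\mathcal P\subseteq\mathcal R_{br}$.

Conversely, a binary point of $\mathcal R_{br}$ is a vertex of the unit cube, so it lies in the projection of a single piece. Let $S$ be its support, and apply Lemma 2 with $A=E$. Every $E$-cluster has $\nu=0$, so $g(S)\ge\Gamma\ge\Delta$.

*Part 2.* Scale the costs to positive integers. For an integer $B\ge1$, we find either a feasible strategy of cost less than $B$, or a complete list with $\min_{\mathcal R_{br}}\mathbf c^\top\mathbf x\ge B/2$.

Start with $A=\emptyset$ and an empty list $L$. Process the breaches $b=(e,j)$ in order of nonincreasing length $\ell$. While $e\notin A$ and $b\notin L$, do the following.

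1. Minimize $\mathbf c^\top\mathbf x$ over the piece of $b$ with earlier entries $L$. If the piece is empty or the minimum is at least $B/2$, append $b$ to $L$.
2. Otherwise, put $\rho=(B-c(A))/(\Delta+\ell-g(A))$, so that $\Phi(A)=B$. Obtain an improvement $A^+$ from Lemma 3. If it is feasible, return it. If not, replace $A$ by a minimizer $A^*$ of $\Phi$ over the sets between $A$ and $A^+$.

The last operation is submodular function minimization, which takes polynomial time (Grötschel et al. 1981).

We check that Lemma 3 applies. The set $A$ stays infeasible. Condition 2 holds because every processed breach is listed or has its edge in $A$. Condition 3 follows from (13) and $e\notin A$.

Initially $\rho>0$. It does not decrease when $\ell$ decreases, and it increases when $A$ is replaced, because $\Phi(A^*)<B$. Condition 1 holds initially, and increasing $\rho$ preserves it because $g$ is nondecreasing. Replacing $A$ also preserves it, since for $A'\subseteq A^*$ submodularity gives
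$$\Phi(A')\ge\Phi(A'\cup A)+\Phi(A'\cap A)-\Phi(A)\ge\Phi(A^*).$$

Each iteration enlarges $A$ or $L$, so the procedure takes polynomial time. Suppose that it returns no strategy. Then $L$ contains all breaches whose edges lie outside the final $A$. If $S$ opens none of them, then $\kappa(E_i\setminus S)\le\kappa(E_i\setminus A)$ for every $i$, so $g(S)\le g(A)<\Delta$. Thus $L$ is complete, and every nonempty piece has minimum cost at least $B/2$.

For $B=1$, the procedure must return a list. For $B=c(E)+1$, the feasible strategy $E$ costs less than $B$. Bisection, keeping a list at the lower endpoint and a strategy at the upper endpoint, ends with consecutive integers $B$ and $B+1$. The final list satisfies
$$\mathrm{OPT}(\mathbf c)\le B\le2\min_{\mathbf x\in\mathcal R_{br}}\mathbf c^\top\mathbf x.\qquad\square$$
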